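\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal V}
\newcommand{\type}{\operatorname{type}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{What Multichoice Values See, Without Branching:\\ A Direct Proof of the Characterization of the Visible Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anonymous value reads a multichoice game through totals, each taken over the profiles with a given level for one player and a given census for the others. Fried proved that, for $n\ge2$ players and $m\ge2$ levels, these readings span the trivial-plus-standard isotypic component of $(\C^m)^{\otimes n}$. His proof decomposes game space into Specht modules and multiplicity spaces and applies the branching rule. We prove the full theorem in two short paragraphs, with no decomposition of game space and no quoted theorem. Both spaces turn out to be the sum of the images of the equivariant maps from $\C^n$ into game space. We also give elementary proofs of Fried's dimension formula and of his spanning families for the blind space: determinant games for $n=3$ and double-swap games for $n\ge4$. For readings of every order we replace the branching rule by a pigeonhole argument, which quotes only complete reducibility and the classification of the irreducible $S_n$-modules.
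\end{abstract}

\section{Introduction}

\subsection{The question}

Many rules have been proposed for sharing the worth of a game whose players participate at several levels. The standard ones are linear and ignore the players' names. Fried \cite{Fried} asked how much of a game all such rules reveal together, and called that part of game space the \emph{visible space}. His main theorem \cite[Theorem~4.2]{Fried} identifies it: under relabeling of the players, the visible space is the sum of all copies of the trivial module $S^{(n)}$ and of the standard module $S^{(n-1,1)}$.

For two levels the answer goes back to Kleinberg and Weiss \cite{KW}, to Amer, Derks and Gim\'enez \cite{ADG}, and to Hern\'andez-Lamoneda, Ju\'arez and S\'anchez-S\'anchez \cite{HLJS}; see \cite{CO} for a survey. As Fried explains, the three-level case is implicit in the work of Saito and Kusunoki \cite{SK}. His own proof covers all level counts. It writes game space as $\bigoplus_\lambda S^\lambda\otimes M_\lambda$, uses the branching rule to decide which $S^\lambda$ have vectors fixed by $S_{n-1}$, and then shows that each surviving multiplicity space $M_\lambda$ is filled.

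The theorem mentions only two modules, the constant vectors and the sum-zero vectors of $\C^n$. Does its proof need the others? We show that it does not.

\paragraph{Significance.}
The proof given here has two steps. If we fix the level and the census in a reading and let the player vary, we get $n$ games that are permuted like the basis of $\C^n$. Conversely, among any $n$ games that are permuted like this basis, the $i$th is symmetric in the players other than $i$, so it is a combination of readings. These steps are the two inclusions of the theorem. The branching rule is not reproved along the way: the argument remains valid over fields where game space is not completely reducible (Remark~\ref{rem:field}). Table~\ref{tab:compare} lists what is removed from this proof and from the proofs of its companion results.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & tools in \cite{Fried} & results quoted here\\
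\midrule
characterization & isotypic decomposition, branching rule & none\\
visible dimension & Schur--Weyl duality, hook content formula & none\\
spanning the blind space & Young's rule, Kostka positivity & none\\
order-$d$ readings & iterated branching, Schur--Weyl duality & Maschke, list of irreducibles\\
\bottomrule
\end{tabular}
\caption{What each proof relies on. The first row is the main theorem.}
\label{tab:compare}
\end{table}

\subsection{Results}

Throughout there are $n\ge2$ players and $m\ge2$ levels. The four statements below are from \cite{Fried}; our contribution is their proofs. No one of the last three is used for the first.

\begin{enumerate}
\item \textbf{Characterization} (Theorem~\ref{thm:main}, \S\ref{sec:main}). The visible space is the $\bigl(S^{(n)}\oplus S^{(n-1,1)}\bigr)$-isotypic component of $(\C^m)^{\otimes n}$.
\item \textbf{Dimensions} (Theorem~\ref{thm:dims}, \S\ref{sec:dims}). Its dimension is $\binom{n+m-1}{m-1}+(n-1)^2\binom{n+m-2}{n}$. We count an explicit basis.
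\item \textbf{What hides} (Theorem~\ref{thm:span}, \S\ref{sec:hide}). Its orthogonal complement is spanned by determinant games when $n=3$ and by double-swap games when $n\ge4$.
\item \textbf{The ladder} (Theorem~\ref{thm:ladder}, \S\ref{sec:ladder}). For $0\le d\le n$, the readings of order at most $d$ span the isotypic component of the partitions with first row at least $n-d$ and at most $m$ rows. They span everything iff $d\ge n-\lceil n/m\rceil$.
\end{enumerate}

\subsection{The two steps, concretely}

\begin{example}[three players, three levels]
Write $\delta_x$ for the indicator of a profile $x$. The readings ``player $i$ is at level $0$ and the others are at levels $1$ and $2$'' are
\[
r_1=\delta_{012}+\delta_{021},\qquad r_2=\delta_{102}+\delta_{201},\qquad r_3=\delta_{120}+\delta_{210}.
\]
Relabeling the players permutes these three games. Their mean $\bar r$ spans a trivial module, and the games $r_i-\bar r$ span a standard module. So $r_i=\bar r+(r_i-\bar r)$ lies in the trivial-plus-standard component.

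For the other direction, take the standard module spanned by the games $w_i(x)=x_i-\frac13(x_1+x_2+x_3)$. The game $w_1$ is symmetric in players $2$ and $3$. It is therefore a combination of the readings of player $1$: the reading with own level $\ell$ and other levels $p,q$ has coefficient $(2\ell-p-q)/3$. Only the symmetry mattered, and every copy of the standard module has generators with that symmetry.
\end{example}

\subsection{Technique, earlier work, and what is not claimed}

Comparing game space with the $n$-dimensional permutation module is the method of \cite{HLJS}, taken up in \cite{SK}. There, game space is decomposed and Schur's lemma is applied to maps from it \emph{to} $\R^n$. We use maps in the opposite direction. Both sides of the theorem are defined as spans, so they can be compared through images, and no decomposition is needed. That an equivariant map on $\C^n$ sends $e_i$ to a vector fixed by the stabilizer of $i$ is the immediate half of Frobenius reciprocity for a permutation module (see \cite[\S1.12]{Sagan}). Describing an isotypic component as a sum of images is also standard. We claim neither device, only the observation that together they give the whole theorem.

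There is a second line of related work. The profiles with a fixed census form a \emph{multislice}, and on it the readings span the functions of degree at most one. Filmus \cite[\S2]{Filmus} identifies these with the trivial-plus-standard component, quoting a spanning set for that component from the theory of permutation modules. For the symmetric group itself, the statement for all degrees is Theorem~7 of Ellis, Friedgut and Pilpel \cite{EFP}; see also \cite[\S4.2]{FOW}.

The companion proofs have precedents as well. The basis in Section~\ref{sec:dims} is a variant of the normal form in \cite[Lemma~7]{Filmus}, and its independence is proved by the same swap. Section~\ref{sec:hide} follows the pattern of differences, cocycle and potential in Fried's binary argument \cite[Proposition~3.4]{FriedBinary}; identity~\eqref{eq:triangle} is what we add to handle more levels. Section~\ref{sec:ladder} uses the classical row and column arguments for Young symmetrizers \cite[\S4.2]{FH}.

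\section{The two modules}\label{sec:modules}

\emph{This section is textbook material. It contains all the representation theory that the main theorem requires.}

A \emph{module} is a vector space with a linear action of $S_n$, and a linear map is \emph{equivariant} if it commutes with the action. A \emph{copy} of a module is a submodule isomorphic to it. An equivariant map sends an irreducible module to zero or to a copy of it, because its kernel is a submodule.

Let $S_n$ act on $\C^n$ by $\sigma e_i=e_{\sigma(i)}$. Then
\begin{equation}\label{eq:split}
\C^n=S^{(n)}\oplus S^{(n-1,1)},
\end{equation}
where $S^{(n)}$ is the line of constant vectors and $S^{(n-1,1)}$ is the space of vectors with sum zero. Both are irreducible. For the second, a nonzero vector $u$ with sum zero has $u_i\ne u_j$ for some $i,j$. Then $u-(ij)u$ is a nonzero multiple of $e_i-e_j$, whose translates span $S^{(n-1,1)}$.

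The \emph{$\bigl(S^{(n)}\oplus S^{(n-1,1)}\bigr)$-isotypic component} of a module is the sum of all copies of $S^{(n)}$ and of $S^{(n-1,1)}$ in it.

\section{Multichoice games and their readings}\label{sec:setup}

\emph{We use the model of \cite{Fried}. As in that paper, game space consists of all complex functions on profiles, with no normalization at the zero profile.}

\begin{definition}
A \emph{profile} is a point $x\in\{0,\dots,m-1\}^n$, and a \emph{game} is a complex function on profiles. The games form the space $W\cong(\C^m)^{\otimes n}$, with orthonormal basis the indicators $\delta_x$. Permutations of the players act by $(\sigma x)_{\sigma(i)}=x_i$ and $\sigma\delta_x=\delta_{\sigma x}$.
\end{definition}

\begin{definition}
The \emph{type} of a list of levels is the multiset of its entries, so two lists have the same type iff one is a rearrangement of the other. For a player $i$, a level $\ell$, and a type $\tau$ of size $n-1$, the \emph{reading} $r_{i,\ell,\tau}\in W$ is the indicator of
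\[
\{x:\ x_i=\ell,\ \type(x_{-i})=\tau\},
\]
where $x_{-i}$ is $x$ with entry $i$ deleted. An \emph{anonymous value} pays player $i$ the amount $\sum_{\ell,\tau}c_{\ell,\tau}\langle r_{i,\ell,\tau},v\rangle$ in the game $v$, for fixed coefficients $c_{\ell,\tau}$. The \emph{visible space} $\V_{n,m}$ is the span of all readings, and the \emph{blind space} is $\mathcal N_{n,m}=\V_{n,m}^\perp$.
\end{definition}

\section{The characterization}\label{sec:main}

\emph{We now prove the main theorem of \cite{Fried}, using only the definitions and the splitting~\eqref{eq:split}.}

\begin{theorem}[characterization]\label{thm:main}
For all $n\ge2$ and $m\ge2$, the visible space $\V_{n,m}$ equals the $\bigl(S^{(n)}\oplus S^{(n-1,1)}\bigr)$-isotypic component $\mathcal I$ of $W$.
\end{theorem}

\noindent\emph{Proof idea. Each side is the sum of the images of the equivariant maps $\C^n\to W$.}

\begin{proof}
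Fix $\ell$ and $\tau$. Since $\sigma r_{i,\ell,\tau}=r_{\sigma(i),\ell,\tau}$, the linear map $\C^n\to W$ with $e_i\mapsto r_{i,\ell,\tau}$ is equivariant. It sends each summand of \eqref{eq:split} to zero or to a copy of that summand, so its image lies in $\mathcal I$. Hence $\V_{n,m}\subseteq\mathcal I$.

Conversely, a copy of either summand in $W$ is the image of an equivariant map $T:\C^n\to W$, namely the projection onto that summand followed by the isomorphism. Every permutation fixing $i$ fixes $e_i$, and so fixes $Te_i$. Thus $(Te_i)(x)$ depends only on $x_i$ and $\type(x_{-i})$, which says that $Te_i$ is a linear combination of the readings $r_{i,\ell,\tau}$. The games $Te_i$ span the copy, so $\mathcal I\subseteq\V_{n,m}$.
\end{proof}

\begin{remark}[why multiplicities do not arise]
The proof in \cite{Fried} must exclude the possibility that the readings fill only part of an isotypic component. Here the second paragraph starts from an arbitrary copy, so the number of copies is irrelevant.
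\end{remark}

\begin{remark}[other fields]\label{rem:field}
Section~\ref{sec:modules} uses only that $n\ne0$ in the field of scalars. Theorem~\ref{thm:main} and its proof therefore hold over every field whose characteristic does not divide $n$, with $\mathcal I$ still defined as the sum of all copies. This includes the characteristics $p<n$ with $p\nmid n$, where Maschke's theorem fails for $S_n$.
\end{remark}

\section{Dimensions}\label{sec:dims}

\emph{The proof of the main theorem is complete. The remaining sections show that its companion results do not need the discarded machinery either. We begin with the size of the visible space.}

A \emph{slice} is the set of all profiles of one type. The reading $r_{i,\ell,\tau}$ is supported on the slice of type $\tau\uplus\{\ell\}$, where it is the indicator of $x_i=\ell$. Thus a game is visible iff its restriction to each slice has the form $\sum_i f_i(x_i)$, with functions $f_i$ that may depend on the slice.

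\begin{theorem}[dimensions]\label{thm:dims}
The visible games supported on a slice with $k$ distinct levels form a space of dimension $1+(n-1)(k-1)$. Consequently
\[
\dim\V_{n,m}=\binom{n+m-1}{m-1}+(n-1)^2\binom{n+m-2}{n}.
\]
\end{theorem}

\begin{proof}
For each level $\ell$ occurring in the slice, let $y_{i\ell}$ be the indicator of $x_i=\ell$ on the slice, and fix one such level $o$. The sums $\sum_i y_{i\ell}$ and $\sum_\ell y_{i\ell}=1$ are constant. Hence the visible games on the slice are spanned by $1$ and the $y_{i\ell}$ with $i<n$ and $\ell\ne o$.

Suppose that a combination $c+\sum c_{i\ell}y_{i\ell}$ of these vanishes. Take a profile $x$ in the slice with $x_i=\ell$ and $x_n=o$. The values of the combination at $x$ and at $(in)x$ differ by $c_{i\ell}$. So every $c_{i\ell}$ is zero, and then $c=0$.

There are $\binom{n+m-1}{n}$ slices. The sum of $k$ over all slices counts the pairs $(\ell,\tau)$, so the sum of $k-1$ is
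\[
m\binom{n+m-2}{n-1}-\binom{n+m-1}{n}
=\frac{(n-1)(m-1)}{n}\binom{n+m-2}{n-1}
=(n-1)\binom{n+m-2}{n}.
\]
Adding the dimensions of the slices gives the formula.
\end{proof}

\section{What hides: determinants and double swaps}\label{sec:hide}

\emph{Next we recover the explicit descriptions of the blind space. For three players a count suffices. For four or more we compare two ways of rotating three levels.}

For $n=3$ and levels $p<q<s$, the \emph{determinant game} is $\sum_{\sigma\in S_3}\sgn(\sigma)\,\delta_{\sigma(p,q,s)}$. For distinct players $a,b,c,d$ and a profile $x$ with $x_a\ne x_b$ and $x_c\ne x_d$, the \emph{double-swap game} is
\[
\delta_x-\delta_{(ab)x}-\delta_{(cd)x}+\delta_{(ab)(cd)x}.
\]
If $x_a=x_b$ or $x_c=x_d$, this expression is zero.

\begin{theorem}[spanning families]\label{thm:span}
For $n=3$, the $\binom m3$ determinant games form a basis of $\mathcal N_{3,m}$. For $n\ge4$, the double-swap games span $\mathcal N_{n,m}$.
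\end{theorem}

\noindent\emph{Proof idea. In a game orthogonal to the double swaps, the effect of a swap within a slice depends only on the two players and their levels. A fourth player forces these effects to be differences of a potential.}

\begin{proof}
Given a game of either kind and a player $i$, some transposition fixing $i$ negates the game. That transposition fixes each $r_{i,\ell,\tau}$ and preserves inner products, so the game is blind.

For $n=3$, the slices with $1,2,3$ distinct levels have $1,3,6$ profiles, and visible dimensions $1,3,5$ by Theorem~\ref{thm:dims}. So each triple of levels contributes one blind dimension, which its determinant game spans.

Let $n\ge4$, and let $v$ be orthogonal to all double-swap games. It suffices to show that $v$ is visible. Fix a slice; all profiles and levels below are those of this slice. The difference $v(x)-v((ab)x)$ is unchanged when two other players swap, so
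\[
v(x)-v((ab)x)=g_{ab}(x_a,x_b)
\]
for a function $g_{ab}$, where we set $g_{ab}(p,p)=0$. It satisfies $g_{ab}(p,q)=-g_{ab}(q,p)=-g_{ba}(p,q)$.

Let $p,q,s$ be distinct levels and $a,b,c$ distinct players. The levels of $(a,b,c)$ can be taken from $(p,q,s)$ to $(q,s,p)$ in two swaps, through $(q,p,s)$ or through $(p,s,q)$. Hence $g_{ab}(p,q)+g_{bc}(p,s)=g_{bc}(q,s)+g_{ac}(p,q)$. Rearranging, and adding $g_{bc}(p,q)$ to both sides,
\begin{equation}\label{eq:triangle}
g_{ab}(p,q)+g_{bc}(p,q)+g_{ca}(p,q)\;=\;g_{bc}(p,q)+g_{bc}(q,s)+g_{bc}(s,p).
\end{equation}
Call the common value $h_{abc}$. The left side shows that it is alternating in $a,b,c$, and the right side shows that it does not depend on $a$. So any one index may be replaced by a player outside the triple. With a fourth player $d$,
\[
h_{abc}=h_{dbc}=h_{dac}=h_{bac}=-h_{abc}.
\]
Thus the right side of \eqref{eq:triangle} is zero. By antisymmetry it is also zero when two of $p,q,s$ coincide.

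Fix a level $o$ and put $f_a(p)=g_{an}(p,o)$ for $a<n$. We have just shown that $g_{an}(p,q)=f_a(p)-f_a(q)$. Therefore $v(x)-\sum_{a<n}f_a(x_a)$ is unchanged by every transposition $(an)$. These generate $S_n$, so this function is constant on the slice. Hence $v$ is visible.
\end{proof}

\section{The hierarchy and its cap}\label{sec:ladder}

\emph{In \cite{Fried} the main theorem is the first case of a lemma about readings of every order. We prove that statement too. It names all the Specht modules, so we need their definition and classification, but we need nothing about their restrictions.}

An \emph{order-$d$ reading} is the indicator of the profiles with prescribed levels on a set of $d$ players and a prescribed type on the remaining set $A$. Let $S_A$ be the group of permutations fixing every player outside $A$. These readings are the indicators of the $S_A$-orbits, and readings of lower order are sums of order-$d$ readings. So the span $\V^{(d)}$ of all readings of order at most $d$ is the span of the games that are fixed by $S_A$ for some $A$ with $|A|=n-d$. It is a submodule of $W$, and it is the module considered in \cite[Lemma~4.1]{Fried}.

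We recall the usual definition of $S^\lambda$, writing tabloids as profiles. A \emph{tableau} $t$ of shape $\lambda\vdash n$ places the players bijectively in the cells of the Young diagram of $\lambda$. Let $x^t$ be the profile that gives each player its row number, counted from $0$, and let $C_t$ be the group of permutations preserving each column. Then $S^\lambda$ is the span, over all tableaux $t$ of shape $\lambda$, of the games
\[
\varepsilon_t=\sum_{\sigma\in C_t}\sgn(\sigma)\,\delta_{\sigma x^t},
\]
which use one level for each row. Directly from the formula, $\varepsilon_t(x^t)=1$, and a transposition within a column negates $\varepsilon_t$.

We quote two facts. Every finite-dimensional complex $S_n$-module is a direct sum of irreducible submodules \cite[Theorem~1.5.3]{Sagan}. The modules $S^\lambda$, $\lambda\vdash n$, form a complete list of the irreducible complex $S_n$-modules \cite[Theorem~2.4.6]{Sagan}.

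\begin{theorem}[the ladder]\label{thm:ladder}
Let $0\le d\le n$. Then $\V^{(d)}$ is the sum of all copies in $W$ of the modules $S^\lambda$ with $\lambda_1\ge n-d$. The module $S^\lambda$ has a copy in $W$ iff $\lambda$ has at most $m$ rows, and $\V^{(d)}=W$ iff $d\ge n-\lceil n/m\rceil$.
\end{theorem}

\noindent\emph{Proof idea. Either $n-d$ players fit in the first row, or among any $n-d$ players two share a column.}

\begin{proof}
Let $\phi:S^\lambda\to L$ be an isomorphism onto a submodule of $W$.

Suppose $\lambda_1\ge n-d$. Choose a tableau $t$ and a set $A$ of $n-d$ players in its first row, and put $u=\sum_{\sigma\in S_A}\sigma\varepsilon_t$. Since $S_A$ fixes $x^t$, we have $u(x^t)=|S_A|\ne0$. So $\phi u$ is a nonzero game fixed by $S_A$, and $L\cap\V^{(d)}\ne0$. As $L$ is irreducible, $L\subseteq\V^{(d)}$.

Suppose $\lambda_1<n-d$. For any tableau $t$ and any set $A$ of $n-d$ players, two members of $A$ lie in the same column. Their transposition negates $\phi\varepsilon_t$ and belongs to $S_A$, so $\phi\varepsilon_t$ is orthogonal to every game fixed by $S_A$. Hence $L\perp\V^{(d)}$.

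The space $W$ is the sum of its irreducible submodules. Those of the first kind lie in $\V^{(d)}$ and the others are orthogonal to it, so $\V^{(d)}$ is the sum of those of the first kind.

If $\lambda$ has at most $m$ rows, then $S^\lambda\subseteq W$ by its definition. If it has more, then in every profile two players from the first column of $t$ have the same level. Their transposition fixes the profile and negates the image of $\varepsilon_t$ under any equivariant map $S^\lambda\to W$, so every such map is zero. Finally, the least value of $\lambda_1$ among partitions of $n$ with at most $m$ rows is $\lceil n/m\rceil$. So no submodule of the second kind exists iff $\lceil n/m\rceil\ge n-d$.
\end{proof}

\section{Discussion}

The trivial and standard modules appear in the characterization because a reading singles out one player, and these two modules make up the space $\C^n$ spanned by the players. Once the maps are directed from $\C^n$ into game space, this explanation is itself the proof. The dimension of the visible space and the generators of the blind space then follow from swaps within a slice, so these order-one results need no quoted representation theory at all. General Specht modules enter only at higher orders, where they are part of the statement.

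\begin{thebibliography}{99}\small
\bibitem{ADG} R.~Amer, J.~Derks, J.~M. Gim\'enez, On cooperative games, inseparable by semivalues, \emph{Int.\ J.\ Game Theory} \textbf{32} (2003), 181--188.
\bibitem{CO} K.-D. Crisman, M.~E. Orrison, Representation theory of the symmetric group in voting theory and game theory, arXiv:1508.05891 (2015).
\bibitem{EFP} D.~Ellis, E.~Friedgut, H.~Pilpel, Intersecting families of permutations, \emph{J.\ Amer.\ Math.\ Soc.}\ \textbf{24} (2011), 649--682; arXiv:1011.3342.
\bibitem{Filmus} Y.~Filmus, FKN theorem for the multislice, with applications, arXiv:1809.03089 (2018).
\bibitem{FOW} Y.~Filmus, R.~O'Donnell, X.~Wu, A log-Sobolev inequality for the multislice, with applications, arXiv:1809.03546 (2018).
\bibitem{Fried} M.~Fried, What multichoice values cannot see: the information content of anonymous values for games with graded participation, arXiv:2608.01527 (2026).
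\bibitem{FriedBinary} M.~Fried, What semivalues cannot see: the information content of anonymous marginal values, arXiv:2607.07013 (2026).
\bibitem{FH} W.~Fulton, J.~Harris, \emph{Representation Theory: A First Course}, GTM 129, Springer, 1991.
\bibitem{HLJS} L.~Hern\'andez-Lamoneda, R.~Ju\'arez, F.~S\'anchez-S\'anchez, Dissection of solutions in cooperative game theory using representation techniques, \emph{Int.\ J.\ Game Theory} \textbf{35} (2007), 395--426.
\bibitem{KW} N.~L. Kleinberg, J.~H. Weiss, Algebraic structure of games, \emph{Math.\ Social Sci.}\ \textbf{9} (1985), 35--44.
\bibitem{Sagan} B.~E. Sagan, \emph{The Symmetric Group}, 2nd ed., GTM 203, Springer, 2001.
\bibitem{SK} M.~Saito, Y.~Kusunoki, Characterization of solutions for bicooperative games by using representation theory, \emph{J.\ Oper.\ Res.\ Soc.\ Japan} \textbf{65} (2022), 76--104.
\end{thebibliography}
\end{document}
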